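\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vPhi}{\boldsymbol{\Phi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sign}{Sign}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Fundamental limits of compressed and one-bit-quantized correlation estimators for Gaussian signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
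\maketitle

\begin{abstract}
Two sensors can correlate their signals cheaply by exchanging the signs of a few linear projections. We ask how much can be gained by designing the projections and the estimator optimally, when the signals are jointly Gaussian. If the estimator is located at one of the sensors, the answer is exact. Even with oversampling, feedback and two-way interaction, $M$ threshold comparisons carry no more information about the dependence than the signs of $M$ independent samples that have the largest canonical correlation. Two sharp limits follow when the observation time is unrestricted. The minimax mean square error for the correlation coefficient of white signals is $(\pi/2+o(1))/M$. The number of resolvable time delays grows exponentially in $M$, at a rate that depends on the (known) spectra only through the peak coherence. We then consider estimators that see only $M$ bits from each sensor, with projections and thresholds fixed in advance. At vanishing coherence, no weighted count of sign coincidences has efficacy above the polarity-coincidence value $4M/\pi^2$, and no nonlinear processing exceeds $3M/(2\pi)$. Closing the gap between these two constants is left open. With feedback on the thresholds, the first one can be exceeded.
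\end{abstract}

\section{Motivation and overview}

\IEEEPARstart{P}{assive} monitoring with battery-powered sensors requires correlations and delays to be estimated between signals that are recorded at different places. Zebadua, Amblard, Moisan and Michel \cite{ZAMM} proposed to reduce $N$ samples to $M$ by a random matrix $\vPhi$, to keep only the signs, and to form
\begin{equation}
C^q_N=M^{-1}\sign(\vPhi\vx)^\top\sign(\vPhi\vy).
\label{source:eq}
\end{equation}
They analyzed the unquantized version and left two questions. The first was the theoretical performance after quantization. The second concerned time delays: their estimators work best for signals that are far from white noise, while delay estimation is usually thought to require the opposite.

Behind both questions lies a design problem. {\em What is the best that any linear front end followed by one-bit quantization can do?} This problem is the subject of the present study.

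\subsection{Constraints}

The only analog operation allowed is a {\em comparison}: a sensor compares a linear combination of its samples with a threshold, and obtains one bit. The cost is the number $M$ of comparisons, which is also the number of bits sent when no digital compression follows. This covers (\ref{source:eq}) for every $\vPhi$, as well as subsampling, dithering, prefiltering and oversampling. If earlier bits may influence later comparisons, it also covers one-bit $\Sigma\Delta$ modulators and successive-approximation converters. All signals are centered and jointly Gaussian, and logarithms are natural.

\subsection{Solutions explored}

For independent samples and weak correlation, clipping multiplies the information by $2/\pi$ for each clipped signal \cite{VM}. It is not evident that this loss survives a good choice of projections. Correlated projections cut the sample space into cells whose probabilities have no usable closed form, and nonlinear processing can exploit the shape of these cells.

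The limits are better understood when the encoder is unrestricted. With $M$ arbitrary bits, the minimax error for a correlation coefficient is $(1+o(1))/(2M\log 2)$ \cite{HS,HLPS}. It is attained by sending the position of the largest of $2^M$ samples, an idea that was applied to delays in \cite{WKW}. When both signals are encoded, the Fisher information at zero correlation is the explained variance of an inner product. By \cite{OP}, this is at best about $0.565$ per bit.

For comparisons, the sharp results that we know restrict the number of bits, the decoder or the access to the data. Half-spaces are optimal for a single bit of given mean \cite{Borell,KOW}. Shevchenko {\it et al.} \cite{SKHM} proved that $M$ signs explain a variance of at most $2M/\pi$ of a white Gaussian vector, provided the decoder is linear. Kipnis and Duchi \cite{KD} obtained the factor $2/\pi$ for adaptive estimation of a mean, with a fresh sample for each bit. Liu {\it et al.} \cite{LPST} recently used the convexity of the cells to bound the Fisher information that an adaptive transcript carries about a Gaussian translation. Convexity is also our starting point. For binary data and parity sketches, the analogous question of whether mixing coordinates helps is studied in \cite{CGT}.

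We use two tools. The first is Gaussian isoperimetry inside a convex cell, in the spirit of \cite{BL,Eldan}. The second appears to be new. We let the signal drift as an Ornstein--Uhlenbeck process, and we bound the information in the bits by the expected {\em rank} of the comparisons that switch.

\subsection{Overview}

For a standard Gaussian pair $(X,Y)$ with correlation $\rho\in[0,1)$, let
\[
C(\rho)=I(\sign X;Y).
\]
Suppose first that the estimator is located at one sensor and uses its unquantized samples. If $\rho$ is the largest canonical correlation of the two records, then $M$ comparisons carry at most $MC(\rho)$ nats about the dependence, however they are chosen. Plain signs attain this bound when $M$ canonical correlations equal $\rho$. For unrestricted observation time, we deduce the minimax error $(\pi/2+o(1))/M$ for white signals. We also deduce that the optimal exponent for the number of resolvable delays is $C(\rho_*)$, where $\rho_*<1$ is the peak coherence.

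Suppose next that the estimator sees only bits, as in (\ref{source:eq}), and that the comparisons are fixed in advance. At vanishing coherence, the polarity-coincidence value $4M/\pi^2\approx0.405M$ is the exact limit for weighted counts of sign coincidences. Arbitrary thresholds and nonlinear estimators cannot exceed $3M/(2\pi)\approx0.477M$. For white signals and large $M$, no such design reduces the worst-case root mean square error of polarity coincidence by as much as $8\%$.

\subsection{Organization}

Section \ref{one:sec} treats estimation at one of the sensors and illustrates it with an AR(1) source. Section \ref{two:sec} treats fixed comparisons and estimates that use bits only. All proofs are collected in the final section.

\section{Estimation at one of the sensors}
\label{one:sec}

\subsection{Estimators}

The sensors hold jointly Gaussian vectors $\vx$ and $\vy$ of arbitrary finite dimensions. A {\em comparison protocol} has $M$ rounds. In each round, one sensor announces whether a linear functional of its own vector exceeds a threshold. The speaker, the functional and the threshold may depend in any way on the earlier bits. They may also depend on random variables that are independent of the data, such as a random matrix or a dither. These variables are given to the estimator, and we condition on them throughout. The transcript is denoted by $\vb$, and an estimator is any function of $(\vb,\vy)$.

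An invertible linear map turns comparisons into comparisons. After restriction to the supports, we can therefore take $\vx$ and $\vy$ to have identity covariance. The largest canonical correlation is then the operator norm of $\E[\vx\vy^\top]$.

\subsection{Information carried by $M$ comparisons}

Let $P$ be the law of $(\vb,\vy)$. Let $P_0$ be its law when the same protocol is run on independent vectors with the same marginals.

\begin{theorem}
\label{info:thm}
Let the largest canonical correlation of the jointly Gaussian vectors $\vx$ and $\vy$ be at most $\rho<1$. Every comparison protocol with $M$ rounds satisfies
\begin{equation}
\KL(P\,\|\,P_0)\;\le\;M\,C(\rho)\;\le\;\frac{2}{\pi}\cdot\frac{M}{2}\log\frac1{1-\rho^2}.
\label{info:eq}
\end{equation}
The first inequality is an equality if $M$ canonical correlations equal $\rho$ and sensor $x$ sends the signs of the corresponding canonical variates.
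\end{theorem}

When only sensor $x$ speaks, the left side is $I(\vb;\vy)$. The right side is $2/\pi$ times the information in $M$ unquantized independent pairs of correlation $\rho$. Counted per comparison, the clipping loss is thus unavoidable at every signal-to-noise ratio.

\subsection{Asymptotic error for the correlation coefficient}

Let the pairs $(x_t,y_t)$, $t=1,\dots,N$, be independent and standard Gaussian, with unknown correlation $\rho\in[-1,1]$. Let ${\cal R}_1(M)$ be the infimum of $\sup_\rho\E[(\hat\rho-\rho)^2]$ over $N$, over protocols with $M$ rounds, and over estimators.

\begin{theorem}
\label{risk:thm}
$\displaystyle\lim_{M\to\infty}M\,{\cal R}_1(M)=\pi/2$.
\end{theorem}

The limit is attained with $N=M$ by $\hat\rho=\sqrt{\pi/2}\,M^{-1}\sum_t\sign(x_t)\,y_t$. Relative to the unrestricted protocols of \cite{HLPS}, the price of using only comparisons is exactly a factor $\pi\log2\approx2.18$ in the number of bits.

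\subsection{Time-delay estimation}

Let $x(t)$ and $y(t)$, $t\in\mathbb{Z}$, be jointly stationary and Gaussian, with known spectral densities. Their coherence is $\gamma=S_{xy}/\sqrt{S_{xx}S_{yy}}$, set to zero where the denominator vanishes. Let $\rho_*$ be the essential supremum of $|\gamma|$. The second sensor observes $y(t-d)$, where $d$ is uniform on $\{0,\dots,D-1\}$ and independent of the signals. Let $P_e(M,D)$ be the infimum of $\Prob[\hat d\ne d]$ over finite observation windows, protocols with $M$ rounds, and estimators.

\begin{theorem}
\label{delay:thm}
Assume $0<\rho_*<1$, and let $D=\lceil e^{RM}\rceil$ with $R>0$ fixed. If $R<C(\rho_*)$, then $P_e(M,D)\to0$ as $M\to\infty$. If $R>C(\rho_*)$, then
\[
\liminf_{M\to\infty}P_e(M,D)\ge1-C(\rho_*)/R .
\]
\end{theorem}

The first statement needs neither feedback nor interaction. Sensor $x$ filters its signal around the coherence peak and sends $M$ widely spaced signs.

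\subsection{AR(1) Gaussian case}

Let both sensors observe a unit-variance AR(1) source with parameter $\beta\in[0,1)$, in independent white Gaussian noises of variance $\sigma^2$. The source spectrum peaks at $(1+\beta)/(1-\beta)$, so that
\[
\rho_*=\frac{1+\beta}{1+\beta+\sigma^2(1-\beta)}.
\]
Resolving $D$ delays reliably takes $(1+o(1))\log D/C(\rho_*)$ comparisons as $D\to\infty$. Since $C(\rho)\sim\rho^2/\pi$ for small $\rho$, this number is smaller in strong noise than for a white source, by a factor that tends to $(1+\beta)^2/(1-\beta)^2$. For $\beta=0.7$ the factor is about $32$.

\subsection{Discussion}

These results settle the apparent conflict noted in \cite{ZAMM}, in the regime where comparisons are the scarce resource. A narrow spectrum blurs neighboring lags. However, the number of blurred lags stays bounded as $D$ grows, so it does not affect the exponent. A narrow spectrum of given power also raises the peak coherence, which does affect the exponent. Theorem \ref{delay:thm} does not charge for the longer observation that a narrow band requires.

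\section{Estimates based on bits only}
\label{two:sec}

\subsection{Behavior at a fixed compression rate}

Let $\vx$ be standard Gaussian in $\R^N$. We call the comparisons {\em fixed} if
\[
b_i=\sign(\vu_i^\top\vx-c_i),\qquad i=1,\dots,M,
\]
where the unit vectors $\vu_i$ and the thresholds $c_i$ do not depend on the data. No relation between $M$ and $N$ is imposed, and $\alpha=N/M$ is the compression rate. Define
\[
\vm=\E[\vx\,|\,\vb],\qquad K=\E[\vm\vm^\top].
\]
The best reconstruction of $\vx$ from the bits has mean square error $N-\tr K$.

\begin{theorem}
\label{K:thm}
For any $M$ fixed comparisons of a standard Gaussian vector,
\begin{equation}
\tr K\le\frac{2M}{\pi}\sin\Big(\frac\pi2\min(1,\alpha)\Big)
\qquad\mbox{and}\qquad
\tr (K^2)\le\frac{3M}{2\pi}.
\label{K:eq}
\end{equation}
\end{theorem}

For $\alpha\ge1$, the first bound is attained by orthonormal $\vu_i$ and zero thresholds. It removes the restriction to linear decoders in \cite{SKHM}. For $\alpha\le1$, it shows that the error per sample is at least
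\[
1-\frac{\sin(\pi\alpha/2)}{\pi\alpha/2}.
\]
This behaves as $\pi^2\alpha^2/24$ for small $\alpha$. The usual count of at most $(e/\alpha)^N$ cells, combined with the rate-distortion bound, gives $\alpha^2/e^2$, which is about three times smaller.

\subsection{Quantization of both signals}

Each sensor now makes $M$ comparisons of its own vector, which gives $\vb$ and $\vb'$. The two sensors may use different projections. After whitening, let $\E[\vx\vy^\top]=\theta A$, where $A$ is known and has operator norm one. Thus $|\theta|$ is the largest canonical correlation, and the spectra are arbitrary.

The {\em efficacy} of a statistic $\Psi(\vb,\vb')$ is $(\partial_\theta\E[\Psi])^2/\var[\Psi]$, evaluated at $\theta=0$. Its maximum over all $\Psi$ is the Fisher information $J$ of $(\vb,\vb')$ at $\theta=0$. A {\em weighted count} is a statistic $\vb^\top W\vb'$, where $W$ is any matrix. The estimator (\ref{source:eq}) is the case $W=I/M$.

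Let ${\cal R}_2(M)$ be defined as ${\cal R}_1(M)$, but with $M$ fixed comparisons at each sensor and an estimator that is a function of $(\vb,\vb')$.

\begin{theorem}
\label{two:thm}
Let the signals be jointly Gaussian and the comparisons be fixed.
\begin{enumerate}
\item[(a)] If the thresholds are zero, every weighted count has efficacy at most $4M/\pi^2$. This value is attained if $M$ singular values of $A$ equal one.
\item[(b)] For arbitrary thresholds, $J\le3M/(2\pi)$.
\item[(c)] For white signals, $2\pi/3-o(1)\le M\,{\cal R}_2(M)\le\pi^2/4$ as $M\to\infty$.
\end{enumerate}
\end{theorem}

The constants in (a) and (b) differ by a factor $3\pi/8\approx1.178$, as do those in (c). The bound in (b) is strictly below the value $0.565M$ of unrestricted encoders.

\subsection{Influence of feedback}

Feedback does not improve the limits of Section \ref{one:sec}. The situation changes when both signals are quantized.

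\begin{proposition}
\label{feedback:prop}
Let $A=I$, $N=4n$ and $M=5n$. If each sensor may adapt its thresholds to its own earlier bits, there are schemes for which
\[
\liminf_{n\to\infty}\frac JM\ \ge\ \frac45\Big(1-(1-2/\pi)^{5/4}\Big)^2=0.4122\ldots\ >\ \frac4{\pi^2}.
\]
\end{proposition}

\section{Concluding remarks}

For Gaussian signals and an estimator located at one sensor, the limits found here are reached by a very simple front end. It selects the most coherent band, whitens it and takes signs. When observation time is free, random mixing, dithering, noise shaping and interaction improve neither the minimax constant nor the delay exponent.

When both signals are quantized, our answer is exact for weighted counts but not for nonlinear estimators. We conjecture that $\tr(K^2)\le4M/\pi^2$ for all fixed comparisons, which would give $M{\cal R}_2(M)\to\pi^2/4$. We have not proved this. Proposition \ref{feedback:prop} shows that a proof must use the absence of feedback.

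\section{Proofs}
\label{proof:sec}

We write $Z$ for a standard normal variable, $g$ and $G$ for its density and distribution function, and $h$ for the binary entropy. We set $a=2/\pi$.

\subsection{The best threshold is zero}
\label{C:ssec}

Let $C_t(\rho)=I(1_{\{X>t\}};Y)$. Realize $X=B_1$ and $\rho Y=B_{\rho^2}$, where $B$ is a Brownian motion. The process $p_s=G(z_s)$, with $z_s=(B_s-t)/\sqrt{1-s}$, is the conditional probability of $\{X>t\}$ given $B_s$. It satisfies $dp_s=g(z_s)\,dB_s/\sqrt{1-s}$. Since $h''(p)=-1/(p(1-p))$, It\^o's formula gives
\[
C_t(\rho)=h(p_0)-\E[h(p_{\rho^2})]=\frac12\int_0^{\rho^2}\frac{\E[j(z_s)]}{1-s}\,ds,
\qquad j=\frac{g^2}{G(1-G)}.
\]
The function $j$ is even and $j(0)=a$. Moreover $(\log j)'(z)=\mu(z)-\mu(-z)$, where $\mu(z)=\E[Z-z\,|\,Z>z]$ is decreasing because $g$ is log-concave. Hence $j$ decreases with $|z|$, and its convolution with a centered Gaussian law is largest at the origin. Therefore
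\begin{equation}
C_t(\rho)\le C(\rho)\le-\frac1\pi\log(1-\rho^2).
\label{Ct:eq}
\end{equation}
The integral also shows that $C$ is continuous and increasing, and that $C(\rho)\sim\rho^2/\pi$ as $\rho\to0$.

\subsection{One comparison inside a convex cell}

We use three classical facts.
\begin{itemize}
\item Marginals of log-concave functions are log-concave \cite{Prekopa}.
\item A law that has a log-concave density with respect to the standard Gaussian law is the image of the latter by a $1$-Lipschitz map \cite{Caffarelli}.
\item An $L$-Lipschitz real function of a standard Gaussian vector has the law of $f(Z)$, for some nondecreasing $L$-Lipschitz $f$. This is a form of the Gaussian isoperimetric inequality \cite{Borell75}.
\end{itemize}

Let the vector $\vw$ have a log-concave density with respect to the standard Gaussian law, and let $H$ be an event of probability $p\in(0,1)$. For a unit vector $\vv$, the variable $\vv^\top\vw$ has the law of $f(Z)$, with $f$ nondecreasing and $1$-Lipschitz. With $z=G^{-1}(1-p)$,
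\[
\cov[\vv^\top\vw,1_H]\le\cov[f(Z),1_{\{Z>z\}}]\le\cov[Z,1_{\{Z>z\}}]=g(z).
\]
The first step is rearrangement, and the second holds because $Z-f(Z)$ is nondecreasing in $Z$. Thus
\begin{equation}
\|\cov[\vw,1_H]\|\le g(G^{-1}(p)).
\label{cov:eq}
\end{equation}

\begin{lemma}
\label{cell:lem}
Let $\vx,\vy$ be as in Theorem \ref{info:thm}. Let $U,V$ be convex sets with $\Prob[\vx\in U,\vy\in V]>0$, and let $H$ be a half-space. Then
\[
I\big(1_H(\vx);\vy\ \big|\ \vx\in U,\ \vy\in V\big)\le C(\rho).
\]
\end{lemma}

\begin{IEEEproof}
We may assume that $U\cap H$ and $U\setminus H$ both have positive measure. Whiten the vectors, and set $\Gamma=\E[\vx\vy^\top]$ and $\Lambda=I-\Gamma\Gamma^\top$. Given $\vy$ and $\vx\in U$, the vector $\vx$ has the law ${\cal N}(\Gamma\vy,\Lambda)$ restricted to $U$. Let $p(\vy)\in(0,1)$ be the probability of $H$ under this law. Differentiation gives
\[
\nabla p(\vy)=\Gamma^\top\Lambda^{-1/2}\cov\big[\Lambda^{-1/2}\vx,\,1_H(\vx)\ \big|\ \vy,\ \vx\in U\big].
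\]
The matrix $\Gamma^\top\Lambda^{-1/2}$ has norm at most $L=\rho/\sqrt{1-\rho^2}$, and (\ref{cov:eq}) applies to $\Lambda^{-1/2}\vx$. Hence $G^{-1}\circ p$ is $L$-Lipschitz.

Under the conditioning, the density of $\vy$ with respect to the standard Gaussian law is proportional to $1_V(\vy)\Prob[\vx\in U|\vy]$. It is log-concave by the first fact. By the other two facts, $p(\vy)$ has the law of $\pi_1=G(f(Z))$, with $f$ nondecreasing and $L$-Lipschitz.

Choose $t$ such that $\pi_2=G(LZ+t)$ has the same mean as $\pi_1$. The function $Lz+t-f(z)$ is nondecreasing. So there is a point $z_0$ such that $\pi_2\le\pi_1$ when $Z\le z_0$, and $\pi_2\ge\pi_1$ when $Z\ge z_0$. Also, $h'(\pi_1)$ is nonincreasing in $Z$. Concavity of $h$ and equality of the means give
\[
\E[h(\pi_2)-h(\pi_1)]\le\E\Big[\big(h'(\pi_1)-h'(G(f(z_0)))\big)(\pi_2-\pi_1)\Big]\le0 .
\]
The information to be bounded is therefore
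\[
h(\E[\pi_1])-\E[h(\pi_1)]\le h(\E[\pi_2])-\E[h(\pi_2)]=C_{t'}(\rho),
\]
where $t'=-t\sqrt{1-\rho^2}$. We conclude by (\ref{Ct:eq}).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{info:thm}}

The first $i$ bits $\vb^i$ specify an event $\{\vx\in U_i,\vy\in V_i\}$, where $U_i$ and $V_i$ are convex polyhedra. Let $I_i$ be the mutual information between $b_i$ and the listener's vector given $\vb^{i-1}$. Lemma \ref{cell:lem}, with the roles of the sensors exchanged when $y$ speaks, gives $I_i\le C(\rho)$.

It remains to show that $\KL(P\|P_0)\le\sum_iI_i$. This inequality is from \cite{HLPS}, and we include its short proof. Write $U=U_M$ and $V=V_M$. In a round where $x$ speaks, the probability of $b_i$ given $(\vb^{i-1},\vy)$ is $\Prob[U_i|\vy]/\Prob[U_{i-1}|\vy]$, and $V_i=V_{i-1}$. The other rounds are symmetric. The sum telescopes:
\[
\sum_iI_i=\E\log\frac{\Prob[U|\vy]\,\Prob[V|\vx]}{\Prob[\vb]},
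\qquad\mbox{while}\qquad
\KL(P\|P_0)=\E\log\frac{\Prob[U|\vy]}{\Prob[U]} .
\]
The difference is $\E\log(\Prob[U]\,\Prob[V|\vx]/\Prob[\vb])$. This is the average divergence of the law of $\vx$ given $\vb$ from the marginal law of $\vx$ restricted to $U$, so it is nonnegative.

The second inequality in (\ref{info:eq}) is (\ref{Ct:eq}). The equality case holds because distinct canonical pairs are independent.

\subsection{Proof of Theorem \ref{risk:thm}}
\label{risk:ssec}

The estimator given after the theorem is unbiased, with variance $(\pi/2-\rho^2)/M$.

For the lower bound we use the common-randomness reduction of \cite{HLPS}. Fix $|\rho|<1$. For small $\varepsilon$, data of correlation $\rho+\varepsilon$ can be written as
\begin{equation}
\vx=\sqrt{|\rho|}\,\vw+\sqrt{1-|\rho|}\,\vx^\circ,\qquad
\vy=\sign(\rho)\sqrt{|\rho|}\,\vw+\sqrt{1-|\rho|}\,\vy^\circ .
\label{shift:eq}
\end{equation}
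Here $(\vx^\circ,\vy^\circ)$ has correlation $\varepsilon/(1-|\rho|)$, and $\vw$ is an independent standard Gaussian vector. Given $\vw$, a comparison of $\vx$ or $\vy$ is a comparison of $\vx^\circ$ or $\vy^\circ$ with a shifted threshold. Let $P^{\rho}$ be the law of $(\vb,\vy)$ at correlation $\rho$. Theorem \ref{info:thm} and data processing give
\[
\KL(P^{\rho+\varepsilon}\|P^\rho)\le M\,C\Big(\frac{|\varepsilon|}{1-|\rho|}\Big).
\]
The likelihood is smooth in $\rho$ on $(-1,1)$. Write the divergence with the nonnegative integrand $q\log(q/p)-q+p$ and apply Fatou's lemma. The Fisher information at $\rho$ is then at most
\[
\liminf_{\varepsilon\to0}\ 2\varepsilon^{-2}\,\KL(P^{\rho+\varepsilon}\|P^\rho)\le\frac{aM}{(1-|\rho|)^2}.
\]
The van Trees inequality \cite{GL} bounds the Bayes risk from below by the inverse of the sum of the mean Fisher information and the Fisher information of the prior. For the cosine-squared prior on $[-\delta,\delta]$, the latter is $\pi^2/\delta^2$. Hence
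\begin{equation}
{\cal R}_1(M)\ge\Big(\frac{aM}{(1-\delta)^2}+\frac{\pi^2}{\delta^2}\Big)^{-1}.
\label{vt:eq}
\end{equation}
Taking $\delta=M^{-1/3}$ completes the proof.

\subsection{Proof of Theorem \ref{delay:thm}}

{\em Converse.} By the Cauchy--Schwarz inequality in the frequency domain, all canonical correlations between two finite windows are at most $\rho_*$, whatever the delay. By stationarity, $P_0$ does not depend on $d$. If $P_d$ is the law of $(\vb,\vy)$ given $d$, then
\[
I(d;\vb,\vy)\le D^{-1}\sum_d\KL(P_d\|P_0)\le MC(\rho_*).
\]
Fano's inequality gives $P_e\ge1-(MC(\rho_*)+\log2)/\log D$.

{\em Achievability.} Choose $0<\rho<\rho_*$ with $C(\rho)>R$. The frequency set ${\cal B}=\{|\gamma|\ge\rho\}$ is symmetric and has positive measure. Restrict both signals to ${\cal B}$, whiten them there, and remove the phase of $\gamma$ from the second one. This gives unit-variance sequences $\xi$ and $\eta$ with
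\[
r(k):=\E[\xi(t)\eta(t+k)]=\frac1{|{\cal B}|}\int_{\cal B}|\gamma(\omega)|\cos(k\omega)\,d\omega .
\]
Then $\rho_0=r(0)$ lies in $[\rho,\rho_*]$, and $r(k)<\rho_0$ for $k\ne0$. Also $r(k)\to0$ as $|k|\to\infty$, by the Riemann--Lebesgue lemma.

Sensor $x$ sends $b_i=\sign\xi(t_i)$ at times $t_i=i\Delta$. The other sensor holds $\eta(\cdot-d)$, and it selects the lag $\ell$ that maximizes
\[
T_\ell=\sum_{i=1}^M\iota\big(b_i\,\eta(t_i+\ell-d)\big),\qquad
\iota(z)=\log\Big[2G\Big(\rho_0z\big/\sqrt{1-\rho_0^2}\Big)\Big].
\]
Suppose first that the variables attached to different $i$ are independent. At correlation $r$, the argument of $\iota$ has the density $2g(z)G(rz/\sqrt{1-r^2})$. This family is strictly stochastically increasing in $r$. So the mean of $\iota$ is strictly increasing in $r$, and it equals $C(\rho_0)$ at $r=\rho_0$. The mean of $e^\iota$ is continuous in $r$ and equals one at $r=0$.

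Choose $\varepsilon>0$ with $R<C(\rho_0)-2\varepsilon$, and then $k_0$ such that $\E[e^\iota]\le e^\varepsilon$ whenever $|\ell-d|>k_0$. By the law of large numbers, with probability tending to one, $T_d$ exceeds both $M(C(\rho_0)-\varepsilon)$ and the scores of the other lags within distance $k_0$. For each remaining lag, Markov's inequality gives
\[
\Prob\big[T_\ell\ge M(C(\rho_0)-\varepsilon)\big]\le e^{-M(C(\rho_0)-2\varepsilon)}.
\]
A union bound shows that $d$ is the strict maximizer with probability tending to one.

Finally, fix $M$ and $D$. The finitely many Gaussian variables involved converge in law to the independent model as $\Delta\to\infty$, again by the Riemann--Lebesgue lemma. Each of them is also a mean-square limit of finite linear combinations of samples. The event that $d$ is the strict maximizer is open, apart from the null set where some $\xi(t_i)$ vanishes. Finite windows therefore achieve the success probability above, up to an arbitrarily small loss.

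\subsection{The rank of the comparisons that switch}

Let $(\vx_t)_{t\ge0}$ be the stationary Ornstein--Uhlenbeck process in $\R^N$, with $\E[\vx_0\vx_t^\top]=e^{-t}I$. Its semigroup ${\cal P}_t$ multiplies the Hermite component of degree $k$ by $e^{-kt}$. Given $M$ fixed comparisons, let $T$ be an independent exponential time of rate $\lambda>0$. Let $S$ be the set of indices $i$ for which the path meets the hyperplane $\{\vu_i^\top\vx=c_i\}$ during $[0,T]$. Define
\[
\varrho(\lambda)=\E\big[\dim\mathrm{span}\{\vu_i:i\in S\}\big].
\]

\begin{lemma}
\label{rank:lem}
Let $\boldsymbol f$ be any $\R^N$-valued function of $\vb$. Let $\boldsymbol f_k$ be its Hermite component of degree $k$ as a function of $\vx$, and let $w_k=\E\|\boldsymbol f_k\|^2$. Then
\begin{equation}
\big(\E[\boldsymbol f^\top\vx]\big)^2\le\varrho(\lambda)\sum_{k\ge1}\frac{\lambda k}{\lambda+k-1}\,w_k .
\label{rank:eq}
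\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $\varepsilon>0$ and thicken each hyperplane to the slab $\{|\vu_i^\top\vx-c_i|\le\varepsilon\}$. Let $\Pi[s,t]$ be the orthogonal projector onto the span of those $\vu_i$ whose slab is visited during $[s,t]$. Define the symmetric matrix field
\[
Q(\vx)=\E\big[\Pi[0,T]\ \big|\ \vx_0=\vx\big].
\]
It satisfies $0\preceq Q\preceq I$, and $Q(\vx)\vu_i=\vu_i$ on the $i$th slab. It is a matrix analog of the equilibrium potential of classical potential theory \cite{FOT}.

{\em Step 1: the energy of $Q$.} On $\{T>t\}$ we have $\Pi[0,T]\succeq\Pi[t,T]$. The Markov property and the lack of memory of $T$ give $Q-e^{-\lambda t}{\cal P}_tQ\succeq0$. The product of this matrix with $I-Q\succeq0$ has a nonnegative trace. Hence
\[
\E\tr\big[Q\,(Q-e^{-\lambda t}{\cal P}_tQ)\big]\le\E\tr\big[Q-e^{-\lambda t}{\cal P}_tQ\big]=(1-e^{-\lambda t})\,\E\tr Q .
\]
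In terms of the Hermite components $Q_k$ and the Frobenius norm, the left side is $\sum_{k\ge0}(1-e^{-(\lambda+k)t})\E\|Q_k\|_F^2$. Dividing by $t$ and letting $t\to0$ gives, by Fatou's lemma,
\begin{equation}
\sum_{k\ge0}\frac{\lambda+k}{\lambda}\,\E\|Q_k\|_F^2\le\E\tr Q .
\label{energy:eq}
\end{equation}
In particular, $Q$ belongs to the Gaussian Sobolev space $H^1$.

{\em Step 2: integration by parts.} Let $\nabla^*\vv=\vx^\top\vv-\mathrm{div}\,\vv$ be the Gaussian adjoint of the gradient. It is bounded from $H^1$ to $L^2$ and raises the Hermite degree by one. For a basis vector $\ve_l$, the field $\vv=(I-Q)\ve_l$ satisfies $\vu_i^\top\vv=0$ on the whole $i$th slab. Its normal component therefore vanishes on the boundary of every cell cut out by the hyperplanes. By the divergence theorem, $\nabla^*\vv$ has zero Gaussian integral over each cell.

The coordinate $f^{(l)}$ of $\boldsymbol f$ is constant on the cells, and $\nabla^*\ve_l=x_l$. Thus $\E[f^{(l)}x_l]=\E[f^{(l)}\nabla^*(Q\ve_l)]$. Summing over $l$ and separating the degrees gives
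\[
\E[\boldsymbol f^\top\vx]=\sum_{k\ge1}\E\big\langle\nabla\boldsymbol f_k,\,Q_{k-1}\big\rangle_F .
\]

{\em Step 3: conclusion.} We have $\E\|\nabla\boldsymbol f_k\|_F^2=kw_k$. The Cauchy--Schwarz inequality and (\ref{energy:eq}) give (\ref{rank:eq}) with $\E\tr Q$ in place of $\varrho(\lambda)$. A continuous path on $[0,T]$ that misses a hyperplane also misses a thin enough slab around it. So $\E\tr Q\to\varrho(\lambda)$ as $\varepsilon\to0$, by dominated convergence.
\end{IEEEproof}

\begin{lemma}
\label{hit:lem}
Let $F_c(t)$ be the probability that the scalar stationary Ornstein--Uhlenbeck process meets the level $c$ during $[0,t]$. Then
\[
F_c(t)\le F_0(t)=\frac2\pi\arccos e^{-t}.
\]
\end{lemma}

\begin{IEEEproof}
By reflection at the first zero, $F_0(t)$ is twice the probability that the values at times $0$ and $t$ have opposite signs. The arcsine law gives the formula.

The transition density from $c$ to $c$ in time $t$, divided by $g(c)$, is
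\[
q_c(t)=(1-e^{-2t})^{-1/2}\exp\Big(\frac{c^2e^{-t}}{1+e^{-t}}\Big)\ \ge\ q_0(t).
\]
The density of the process at the point $c$ equals $g(c)$ at all times. Decomposing it according to the first passage at $c$ gives the renewal equation $dF_c*q_c=1$ on $(0,\infty)$ \cite{Siegert}. Therefore
\[
F_0=dF_0*dF_c*q_c\ \ge\ dF_c*dF_0*q_0=F_c .
\]
\end{IEEEproof}

\subsection{Proof of Theorem \ref{K:thm}}

The rank in the definition of $\varrho$ is at most $\min(N,|S|)$. Lemma \ref{hit:lem} and Jensen's inequality give
\[
\varrho(\lambda)\le\int_0^\infty\lambda e^{-\lambda t}\min\big(N,MF_0(t)\big)\,dt
=\frac{2M}\pi\int_0^{\frac\pi2\min(1,\alpha)}\cos^\lambda\vartheta\,d\vartheta ,
\]
where we substituted $e^{-t}=\cos\vartheta$ and integrated by parts. In particular, $\varrho(1)$ is at most the first bound in (\ref{K:eq}), and $\varrho(3)\le4M/(3\pi)$.

Apply Lemma \ref{rank:lem} to $\boldsymbol f=\vm$, and write $\kappa=\tr K$. Since $\E[\vm\vx^\top]=K$, the component of degree one of $\vm$ is $K\vx$. Hence
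\[
\E[\vm^\top\vx]=\sum_{k\ge1}w_k=\kappa,\qquad w_1=\tr(K^2).
\]
For $\lambda=1$, all the coefficients in (\ref{rank:eq}) equal one, so that $\kappa\le\varrho(1)$. This is the first bound.

For $\lambda=3$, the coefficient of $w_1$ is one and the others are at most three. Thus $\kappa^2\le\frac{4M}{3\pi}(3\kappa-2w_1)$, and
\[
w_1\le\frac32\kappa-\frac{3\pi}{8M}\kappa^2\le\frac{3M}{2\pi}.
\]

\subsection{Proof of Theorem \ref{two:thm}}

{\em Part (b).} At $\theta=0$ the vectors are independent, and the score of the unquantized data is $\vx^\top A\vy$. The score of the bits is its conditional expectation $\vm^\top A\vm'$, where primes refer to sensor $y$. Hence
\begin{equation}
J=\tr(KAK'A^\top)\le\|K\|_F\,\|K'\|_F ,
\label{J:eq}
\end{equation}
and Theorem \ref{K:thm} applies.

{\em Part (a).} The efficacy of a weighted count is at most the squared norm of the projection of the score onto the span of the products $b_ib'_j$. This is again given by (\ref{J:eq}), with $K$ replaced by the covariance $K_L$ of the best linear estimate $\boldsymbol f=\sum_ib_i\vv_i$ of $\vx$, and likewise for $K'$. It suffices to prove that $\tr(K_L^2)\le a^2M$.

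As in \cite{SKHM}, expand the sign function in normalized Hermite polynomials. Its coefficients $s_k$ vanish for even $k$, and they satisfy $s_1^2=a$ and $\sum_ks_k^2=1$. With the notation of Lemma \ref{rank:lem},
\[
w_k=s_k^2\Big\|\sum_i\vv_i\otimes\vu_i^{\otimes k}\Big\|^2 .
\]
For $k=2l+1$, view this tensor as the square matrix $\sum_i(\vv_i\otimes\vu_i^{\otimes l})(\vu_i^{\otimes(l+1)})^\top$. Its rank is at most $M$ and its trace is $\sum_i\vu_i^\top\vv_i$. Its squared Frobenius norm is at least its squared trace divided by $M$.

Since $\boldsymbol f$ is an orthogonal projection of $\vx$, we have $w_1=\tr(K_L^2)$ and
\[
\kappa:=\sum_kw_k=\E[\boldsymbol f^\top\vx]=s_1\sum_i\vu_i^\top\vv_i .
\]
Thus $w_k\ge s_k^2\kappa^2/(aM)$ for every $k$. Summing over all $k$ gives $\kappa\le aM$, which is the bound of \cite{SKHM}. Summing over $k\ge3$ gives
\[
w_1\le\kappa-\frac{1-a}{aM}\,\kappa^2 .
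\]
Because $a>1/2$, the right side increases on $[0,aM]$. Its value at $aM$ is $a^2M$, as required. For the equality case, take the signs of $M$ canonical pairs of correlation $\theta$, and $W=I$. The mean of the count has slope $aM$ and its variance is $M$.

{\em Part (c).} Take $N=M$ and $\hat\rho=\sin\big(\frac{\pi}{2M}\sum_t\sign(x_ty_t)\big)$. The arcsine law and the Lipschitz property of the sine bound its mean square error by $\pi^2/(4M)$.

For the lower bound, use (\ref{shift:eq}). Given $\vw$, the comparisons remain fixed, with shifted thresholds. By (b), the Fisher information of $(\vw,\vb,\vb')$ with respect to $\varepsilon$ at $\varepsilon=0$ is at most $3M/(2\pi(1-|\rho|)^2)$. Discarding $\vw$ cannot increase it. So (\ref{vt:eq}) holds for ${\cal R}_2(M)$, with $a$ replaced by $3/(2\pi)$.

\subsection{Proof of Proposition \ref{feedback:prop}}

Starting from $\Sigma_0=I_4$, consider for $j=1,\dots,5$ the recursion
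\[
\Sigma_j=\Sigma_{j-1}-\vc_j\vc_j^\top,\qquad
\vc_j=\sqrt a\,\frac{\Sigma_{j-1}\vu_j}{(\vu_j^\top\Sigma_{j-1}\vu_j)^{1/2}},\qquad \vu_j\in\R^4 .
\]
By the Sherman--Morrison formula, one step adds to the inverse a positive rank-one matrix that multiplies its determinant by $q=1/(1-a)$. Every such update comes from some $\vu_j$. A positive rank-one update can produce any spectrum that interlaces the previous one from above. We can therefore choose the $\vu_j$ so that the eigenvalues of $\Sigma_1^{-1},\dots,\Sigma_5^{-1}$ are the powers of $q$ with exponents
\[
(1,0,0,0),\quad(\tfrac54,\tfrac34,0,0),\quad(\tfrac54,\tfrac54,\tfrac12,0),\quad
(\tfrac54,\tfrac54,\tfrac54,\tfrac14),\quad(\tfrac54,\tfrac54,\tfrac54,\tfrac54).
\]
Then $\Sigma_5=(1-a)^{5/4}I_4$.

Arrange the samples in an $n\times4$ matrix $Y_0$, and let $O_1,\dots,O_5$ be independent Haar orthogonal matrices of size $n$. Set
\[
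\vb_j=\sign(O_jY_{j-1}\vu_j),\qquad Y_j=Y_{j-1}-O_j^\top\vb_j\vc_j^\top .
\]
The matrix $Y_0-Y_{j-1}$ is a function of the earlier bits. So these are $5n$ comparisons in which only the thresholds are adapted.

We show by induction that $Y_j^\top Y_j/n\to\Sigma_j$ in probability. Given $Y_{j-1}$, the matrix $O_jY_{j-1}$ has the law of $\Xi(\Xi^\top\Xi)^{-1/2}(Y_{j-1}^\top Y_{j-1})^{1/2}$, where $\Xi$ is an independent standard Gaussian $n\times4$ matrix. The factor that multiplies $\Xi$ tends to $\Sigma_{j-1}^{1/2}$. Replacing it by this limit changes a vanishing fraction of the signs. The law of large numbers then gives $(O_jY_{j-1})^\top\vb_j/n\to\vc_j$. Since $\|\vb_j\|^2=n$, expanding $Y_j^\top Y_j$ proves the claim.

The estimate $Y_0-Y_5$ has norm $O(\sqrt n)$ surely, so the convergence also holds in mean. For some fixed choice of the $O_j$, its mean square error per sample is thus at most $(1-a)^{5/4}+o(1)$. It follows that $\tr K\ge4n\big(1-(1-a)^{5/4}-o(1)\big)$. The equality in (\ref{J:eq}) holds for any local encoders. If both sensors use this scheme, it gives $J=\tr(K^2)\ge(\tr K)^2/(4n)$, which is the stated bound.

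\end{document}
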